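\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\partial}
\newcommand{\Pp}{\mathcal P}
\newcommand{\Dd}{\mathcal D}
\newcommand{\tF}{\tilde F}

\begin{document}

\title[The Fisher metric as monotone metric]{The uniqueness of the Fisher metric as monotone metric on atomless standard models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider quadratic forms on $2$-integrable statistical models that are compatible with restriction to curves and do not increase under deterministic statistics. The sample spaces range over a class that contains the finite sets and $[0,1]$ and is closed under countable products. Assuming neither continuity, nor locality, nor positivity, we prove that such a form is one constant multiple of the Fisher metric at all atomless standard measures. For separable metrizable sample spaces, it is a multiple of the Fisher metric everywhere if and only if it is upper semicontinuous at two-point measures. This strengthens L\^e's uniqueness theorem. We show that the words ``atomless'' and ``standard'' cannot be omitted, and we prove L\^e's conjecture that monotonicity does not imply invariance under sufficient statistics. We also prove uniqueness on a single sample space in two settings: for strongly continuous monotone forms on a non-discrete separable metrizable space, and, without continuity, for forms monotone under diffeomorphisms at a smooth positive density on a connected manifold of dimension at least two.
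\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Processing data cannot create information. The Fisher metric $g^F$ obeys this principle: it does not increase when a statistical model is pushed forward by a \emph{statistic}, that is, by a measurable map of sample spaces. How far does this property determine $g^F$?

For randomized processing the answer is classical. On a finite sample space a Markov kernel can undo a sufficient statistic, so monotonicity turns into invariance and Chentsov's theorem applies. A measurable map cannot split an atom, and this reduction is not available for statistics.

Call a class $\{\Om\}$ of measurable spaces \emph{admissible} if it contains $[0,1]$ and the finite sets $\Om_n=\{1,\dots,n\}$, and is closed under finite and countable products. Examples are the Polish spaces, the separable metrizable spaces, and all measurable spaces. Topological spaces carry their Borel $\sigma$-algebras, and their products carry the product topology. By a \emph{model} we mean a $2$-integrable statistical model $p$ with parameter manifold $M$ (Definition \ref{def:model}).

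\begin{definition}\label{def:mon}
A \emph{monotone metric} on $\{\Om\}$ assigns to every model $p$ with sample space in $\{\Om\}$ a real quadratic form $F_p$ on each tangent space of $M$, in such a way that
\begin{enumerate}
\item[(0)] $F_{p\circ\phi}=\phi^*F_p$ for every smooth embedding $\phi:\R\to M$;
\item[(1)] $F_{\kappa_*p}\le F_p$ for every statistic $\kappa$ between spaces of the class such that $\kappa_*p$ is a model.
\end{enumerate}
\end{definition}

Condition (0) holds for all local forms (Definition \ref{def:loc}). Some condition of this kind is needed to exclude $(\dim M)\,g^F$. We do not assume that $F$ is local, continuous or non-negative. Nor do we assume the invariance condition
\begin{enumerate}
\item[(2)] $F_{\kappa_*p}=F_p$ whenever $\kappa$ is sufficient for $p$.
\end{enumerate}

Chentsov \cite{Chentsov} characterized $g^F$ on finite sample spaces by invariance. Ay--Jost--L\^e--Schwachh\"ofer \cite{AJLS} extended this to continuous local forms on general sample spaces, and later to tensors of all degrees \cite{SAJL}; see also \cite{Fujiwara}. Bauer--Bruveris--Michor \cite{BBM} proved uniqueness among smooth diffeomorphism invariant metrics on the smooth positive probability densities of a closed manifold of dimension at least two. The characterizations of Matsumoto \cite{Matsumoto} and Dowty \cite{Dowty} add axioms on independent repetitions.

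The closest result to ours is due to L\^e \cite[Theorem 1.4]{Le}. It states that a continuous local non-negative form on the class of separable metrizable spaces is a multiple of $g^F$ if it satisfies (1) and is \emph{strongly continuous} on every sample space. She conjectured that, without strong continuity, some continuous local metric satisfies (1) but not (2).

We first show that locality and positivity come for free.

\begin{theorem}[The boundedness and locality of monotone metrics]\label{thm:loc}
Let $F$ be a monotone metric on an admissible class. There is a constant $C<\infty$ such that $0\le F\le Cg^F$ on all models, and $F$ is local.
\end{theorem}

From now on $C$ is the least such constant, and $\tF_\mu$ is the form that $F$ induces on the scores at a measure $\mu$. A probability measure is \emph{standard} if it is carried by a measurable set that is a standard Borel space. All probability measures on Polish spaces are standard. So are Radon measures on separable metrizable spaces, because they are carried by $\sigma$-compact sets. We write $\lambda$ for Lebesgue measure on $[0,1]$, and $\beta(t)=(t,1-t)$, $0<t<1$, for the Bernoulli model on $\Om_2$. Our main result is the following.

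\begin{theorem}[The uniqueness of the Fisher metric]\label{thm:main}
Let $F$ be a monotone metric on an admissible class.
\begin{enumerate}
\item[(a)] There is a constant $c\in[0,C]$ such that, in every model, $F=cg^F$ at each point $x$ where $p(x)$ is atomless and standard. Moreover, $F\le cg^F$ where $p(x)$ is standard, and $F\ge cg^F$ where $p(x)$ is atomless.
\item[(b)] There is a probability measure $\rho$ on a space $Y$ of the class such that $F_{p\otimes\rho}=Cg^F_p$ for every model $p$. If all spaces of the class are standard Borel, then $C=c$ and one can take $\rho=\lambda$.
\item[(c)] $F$ is a constant multiple of $g^F$ if and only if $F_\beta=F_{\beta\otimes\rho}$.
\item[(d)] Suppose that the class consists of separable metrizable spaces. Then $F$ is a constant multiple of $g^F$ if and only if
\begin{equation}\label{eq:usc}
\limsup_{k\to\infty}\tF_{\mu_k}(\varphi)\le\tF_\mu(\varphi)
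\end{equation}
whenever probability measures $\mu_k$ converge weakly to a measure $\mu$ carried by two points, and $\varphi$ is a bounded continuous function with $\int\varphi\,d\mu_k=0$ for all $k$.
\end{enumerate}
\end{theorem}

Part (a) removes strong continuity altogether for atomless standard models, in particular for all models with densities on $\R^d$. Part (c) reduces condition (2) to one statistic and one model. Strong continuity implies \eqref{eq:usc}, so part (d) contains L\^e's theorem. Parts (a)--(c) have the following immediate consequence.

\begin{corollary}
If a monotone metric on the class of Polish spaces agrees with $g^F$ at one point of the normal location model $N(t,1)$, then it agrees with $g^F$ on all atomless models. If it also agrees with $g^F$ on the Bernoulli model, then it is $g^F$.
\end{corollary}

The next theorem proves L\^e's conjecture. It also shows that the equality in Theorem \ref{thm:main}(a) extends to no further measure on a separable metrizable space, apart from the Dirac measures, where all scores vanish.

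\begin{theorem}[The limits of uniqueness]\label{thm:ex}
On the class of separable metrizable spaces put
\[
F'=\Big(2-\sum_{\om\in\Om}p(x)(\{\om\})^2\Big)g^F,\qquad
F''=\Big(2-\sup_{K\text{ compact}}p(x)(K)\Big)g^F .
\]
\begin{enumerate}
\item[(a)] $F'$ and $F''$ are continuous local monotone metrics, and neither satisfies (2).
\item[(b)] If a probability measure $\mu$ is neither a Dirac measure nor an atomless Radon measure, then one of these metrics differs at $\mu$ from $cg^F$, where $c$ is its constant in Theorem \ref{thm:main}(a).
\item[(c)] Let $n\ge2$. A continuous field $G$ of quadratic forms on the open simplex $\Pp_+(\Om_n)$ is the restriction of a continuous local monotone metric if and only if $G$ is permutation invariant and $0\le G\le Rg^F$ for some constant $R$.
\end{enumerate}
\end{theorem}

The proof in \cite{Le} starts from a uniqueness statement for monotone forms on finite sample spaces \cite[Proposition 6.2]{Le}. The metric $F'$ shows that this statement is false when monotonicity means condition (1), although it is true for Markov kernels. We do not use it, so Theorem \ref{thm:main} also closes this gap.

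Finally we consider forms that are given on one sample space only.

\begin{theorem}[The uniqueness on one metrizable space]\label{thm:one}
Let $\Om$ be a separable metrizable space with at least two points. Consider the strongly continuous local quadratic forms on the models on $\Om$ that satisfy (1) for Borel maps $\Om\to\Om$. All of them are constant multiples of $g^F$ if and only if $\Om$ is not discrete.
\end{theorem}

\begin{theorem}[The uniqueness under smooth statistics]\label{thm:smooth}
Let $\Om$ be a connected smooth manifold without boundary, of dimension $d\ge2$, and let $\mu$ be a smooth positive probability density on $\Om$. Let $Q$ be any quadratic form on the space of smooth compactly supported functions of mean zero. If $Q(f\circ\kappa^{-1})\le Q(f)$ for all $f$ and all compactly supported $\mu$-preserving diffeomorphisms $\kappa$, then $Q(f)=c\int f^2d\mu$ for some $c\in\R$.
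\end{theorem}

On a closed connected manifold the diffeomorphisms act transitively on such densities \cite{Moser}. Hence the uniqueness theorem of \cite{BBM} holds there with no regularity assumption on the metric. For positive definite forms on closed symplectic manifolds, this also follows by combining \cite{BBM} with the theorem of Buhovsky--Stoki\'c on invariant norms \cite[Theorem 2]{BS}.

Section \ref{sec:models} contains the definitions and two constructions of models. Theorems \ref{thm:loc}, \ref{thm:main} and \ref{thm:ex} are proved in Sections \ref{sec:loc}, \ref{sec:uni} and \ref{sec:ex}. Theorems \ref{thm:one} and \ref{thm:smooth} are proved in Section \ref{sec:one}. The appendix proves a local form of a theorem of Meisters \cite{Meisters}.

Following a suggestion of Amari and Nagaoka \cite[p.~39]{AN}, L\^e passes from finite sample spaces to infinite ones by a limit. We go in the opposite direction. We apply Chentsov's permutation argument on $[0,1]$, where no atoms have to be split, and only then descend to measures with atoms. Continuity is replaced by the use of countable products. The device of realizing a randomization as a statistic on a larger space is classical, cf.\ \cite{AJLS}.

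\section{2-integrable statistical models and local quadratic forms}\label{sec:models}

For a probability measure $\mu$ let $L^2_0(\mu)$ be the space of functions of mean zero in $L^2(\mu)$. We write $\|\cdot\|$ for $L^2$-norms. For a statistic $\kappa$ put $\kappa_*f=d\kappa_*(f\mu)/d\kappa_*\mu$. This is a conditional expectation, so it contracts the $L^2$- and $L^\infty$-norms, and $\kappa_*(h\circ\kappa)=h$.

\begin{definition}[{cf.\ \cite[Definition 2.1]{Le}}]\label{def:model}
A \emph{model} on $\Om$ is a family of probability measures $p(x)=\bar p(x,\cdot)\mu$, where $\mu$ is a finite measure and $x$ ranges over a finite-dimensional manifold $M$, with the following properties. For $\mu$-almost every $\om$ the function $\bar p(\cdot,\om)$ is positive and $C^1$. The \emph{scores} $\p_V\ln\bar p$, $V\in T_xM$, belong to $L^2(p(x))$. The Fisher form
\[
g^F_p(V)=\int_\Om(\p_V\ln\bar p)^2\,dp(x)
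\]
is continuous on $TM$. A \emph{curve} is a model with $M=\R$.
\end{definition}

We identify a model with the map $x\mapsto p(x)$; any $p(x_0)$ can serve as reference measure. By Scheff\'e's lemma $p$ is continuous in total variation. Banach parameter manifolds are also allowed in \cite{Le}. Our comparisons between $F$ and $g^F$ extend to them by restriction to curves.

\begin{definition}[{cf.\ \cite[Definitions 2.5 and 4.4]{Le}}]\label{def:loc}
A form $F$ on models is \emph{continuous} if each $F_p$ is continuous on $TM$. It is \emph{local} if for every probability measure $\mu$ there is a continuous quadratic form $\tF_\mu$ on $L^2_0(\mu)$ such that
\begin{equation}\label{eq:local}
F_p(V)=\tF_{p(x)}(\p_V\ln\bar p),\qquad V\in T_xM.
\end{equation}
Let $\Om$ be separable metrizable, and consider the triples $(f_1,f_2,\mu)$ with $\mu$ a finite measure and $f_i\in L^2(\mu)$. L\^e's \emph{mixed topology} on this set is generated by the sets
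\[
\{\mu\in U,\ \|f_1-\varphi_1\|_{L^2(\mu)}+\|f_2-\varphi_2\|_{L^2(\mu)}<\eps\},
\]
where $U$ is weakly open and $\varphi_i\in C_b(\Om)$. A local form is \emph{strongly continuous} on $\Om$ if the $\tF_\mu$ come from a field of bilinear forms that is continuous in this topology.
\end{definition}

If $\varphi\in C_b(\Om)$, $\mu_k\to\mu$ weakly and $\eps_k\to0$ in $\R$, then $(\varphi+\eps_k,\varphi+\eps_k,\mu_k)$ tends to $(\varphi,\varphi,\mu)$ in the mixed topology. In particular, strong continuity implies \eqref{eq:usc}.

Let $U\subset\R^k$ be open. Call a family of functions $w(x)\in L^2(\mu)$, $x\in U$, \emph{regular} if $w(\cdot)(\om)$ is positive and $C^1$ for almost every $\om$, and each pointwise derivative $\p_iw$ is a continuous map $U\to L^2(\mu)$. The next lemma is standard, cf.\ \cite[Lemma 7.6]{vdV}.

\begin{lemma}\label{lem:root}
\begin{enumerate}
\item[(a)] If $p$ is a model with parameter set $U$, then $\sqrt{\bar p}$ is regular.
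\item[(b)] A regular family $w$ is a $C^1$ map $U\to L^2(\mu)$, and $w^2\mu/\|w\|^2$ is a model.
\item[(c)] Scores have mean zero. If $p$ and $\kappa_*p$ are models and $V$ has score $f$ in $p$, then it has score $\kappa_*f$ in $\kappa_*p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $w=\sqrt{\bar p}$ the function $\|\p_iw\|^2=g^F(\p_i)/4$ is continuous. Almost everywhere convergence together with convergence of norms implies convergence in $L^2$.

(b) We have $w(x+te_i)-w(x)=\int_0^t\p_iw(x+se_i)\,ds$ almost everywhere. By Minkowski's inequality the $\p_iw$ are therefore partial derivatives in $L^2$, and $w$ is $C^1$. So $v=w/\|w\|$ is regular, and $v^2\mu$ has the continuous Fisher form $4\|\p_Vv\|^2$.

(c) Differentiating $p(x)(A)=\|1_A\sqrt{\bar p(x)}\|^2$ gives $\p_Vp(A)=\int_Af\,dp(x)$. Take $A=\Om$ and $A=\kappa^{-1}(B)$.
\end{proof}

\begin{lemma}\label{lem:glue}
\begin{enumerate}
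\item[(a)] Given $f_1,\dots,f_k\in L^2_0(\mu)$, there is a model with $M=\R^k$ and $p(0)=\mu$ in which $e_i\in T_0\R^k$ has score $f_i$.
\item[(b)] If $p_1,p_2$ are curves on $\Om$ with $p_1(0)=p_2(0)=\mu$, there is a model with $M=\R^2$ such that $p(s,0)=p_1(s)$ and $p(0,t)=p_2(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $\psi(z)=z+\sqrt{1+z^2}$ is positive, with $\psi(0)=\psi'(0)=1$ and $0<\psi'<2$. By dominated convergence $w(x)=\psi(\frac12\sum x_if_i)$ is regular. Apply Lemma \ref{lem:root}(b).

(b) Put $\chi(u)=1-u$ for $0<u\le1$ and $\chi(u)=1/u-1$ for $u\ge1$. Then $\chi$ is $C^1$, $|\chi|\le1$ and $|\chi'|\le1$. Let
\[
H(u,v)=u+v-1+\chi(u)\chi(v),\qquad u,v>0.
\]
We have $H(u,1)=u$ and $H(1,v)=v$, and the partial derivatives of $H$ are bounded by $2$. Also $H>0$. Indeed, $H=uv$ if $u,v\le1$, and $H\ge1$ if $u,v\ge1$. If $u\le1\le v$, then $|\chi(v)|\le v-1$ gives $H\ge u$, and the last case is symmetric.

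Let $w_i=\sqrt{dp_i/d\mu}$ and $w(s,t)=H(w_1(s),w_2(t))$. Each partial derivative of $w$ is the product of a bounded, almost everywhere continuous factor and an $L^2$-continuous factor. So $w$ is regular, and Lemma \ref{lem:root}(b) gives the required model.
\end{proof}

\section{The boundedness and locality of monotone metrics}\label{sec:loc}

In this section we prove Theorem \ref{thm:loc}. For a curve $q$ we write $F(q)$ for the value of $F_q$ on $\p_t$ at $t=0$. By (0), every value $F_p(V)$ with $V\ne0$ equals $F(q)$ for a curve $q$ with the same measure and the same score at $0$.

\begin{proof}[Proof of Theorem \ref{thm:loc}]
\emph{Step 1: $F\ge0$.} The unique curve $q_0$ on the one-point space is unchanged by the substitution $t\mapsto2t$. Hence $F(q_0)=4F(q_0)$, so $F(q_0)=0$. Every curve $q$ is mapped to $q_0$ by a statistic, so $F(q)\ge0$.

\emph{Step 2: $F\le Cg^F$.} Suppose that there is no such $C$. Then there are curves $q_n$ on spaces $\Om^{(n)}$ with $F(q_n)>16^nI_n(0)$, where $I_n(t)$ is the Fisher information of $q_n$. After a linear change of parameter,
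\[
F(q_n)=n,\qquad I_n(0)<4^{-n}.
\]
Put $\mu_n=q_n(0)$ and $\ell_n(t)=\ln(dq_n(t)/d\mu_n)$. Chebyshev's inequality gives $\mu_n\{|\ell_n'(0)|\ge2^{-n/2}\}<2^{-n}$. The function $I_n$ is continuous, and so is $t\mapsto\ell_n'(t)$ almost surely. Hence there is $\delta_n>0$ such that
\begin{equation}\label{eq:small}
\sup_tI_n(t)\le4^{-n},\qquad \mu_n\Big\{\sup_t|\ell_n'(t)|>2^{-n/2}\Big\}<2^{-n},
\end{equation}
where the suprema are over $|t|\le\delta_n$. Now compose $q_n$ with the embedding $t\mapsto\delta_n\tanh(t/\delta_n)$. Its derivative lies in $(0,1]$ and equals $1$ at $0$. So we keep $F(q_n)=n$, and \eqref{eq:small} holds with suprema over $\R$.

We claim that $p(t)=\bigotimes_nq_n(t)$ is a curve on $\prod_n\Om^{(n)}$. Let $\mu=p(0)$. By \eqref{eq:small} and the Borel--Cantelli lemma, $\sum\ell_n'$ converges uniformly on $\R$, $\mu$-almost surely. Since $\ell_n(0)=0$, the sum $\ell=\sum\ell_n$ is almost surely $C^1$ in $t$, and $\ell'=\sum\ell_n'$.

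By Lemma \ref{lem:root} and \eqref{eq:small}, $\|e^{\ell_n(t)/2}-1\|_{L^2(\mu_n)}\le2^{-n}|t|$. Kakutani's theorem \cite{Kakutani} says that two product measures with equivalent factors and square summable Hellinger distances are equivalent, and that the density is the product of the densities. Thus $p(t)=e^{\ell(t)}\mu$.

Under $p(t)$ the variables $\ell_n'(t)$ are independent, with mean zero and variance $I_n(t)$. Therefore $\ell'(t)\in L^2(p(t))$, and its squared norm is $\sum I_n(t)$. This sum is continuous by \eqref{eq:small}, which proves the claim.

The $n$-th projection maps $p$ to $q_n$. So (1) gives $F(p)\ge n$ for every $n$, a contradiction.

\emph{Step 3: locality.} Let $p_1,p_2$ be curves on $\Om$ with the same measure $\mu$ and the same score $f$ at $0$. In the model $p$ of Lemma \ref{lem:glue}(b), the vector $e_1-e_2$ at the origin has score $0$. So $F_p(e_1-e_2)=0$ by Steps 1 and 2. Since $\sqrt{F_p}$ is a seminorm, $F_p(e_1)=F_p(e_2)$. By (0) this means $F(p_1)=F(p_2)$.

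We can therefore define $\tF_\mu(f)=F(p_1)$, and \eqref{eq:local} holds. By Lemma \ref{lem:glue}(a), $\tF_\mu$ is defined on all of $L^2_0(\mu)$ and is a quadratic form on every finite-dimensional subspace. Hence it is a quadratic form. It is continuous because $0\le\tF_\mu\le C\|\cdot\|^2$.
\end{proof}

\begin{lemma}\label{lem:mono}
A local form satisfies (1) if and only if
\begin{equation}\label{eq:mono}
\tF_{\kappa_*\mu}(\kappa_*f)\le\tF_\mu(f)
\end{equation}
for all $\kappa$, $\mu$ and $f\in L^2_0(\mu)$. In that case
\begin{equation}\label{eq:pull}
\tF_{\kappa_*\mu}(h)\le\tF_\mu(h\circ\kappa)\qquad\text{for }h\in L^2_0(\kappa_*\mu).
\end{equation}
\end{lemma}

\begin{proof}
For bounded $f$ and small $|t|$, both $(1+tf)\mu$ and its image $(1+t\kappa_*f)\kappa_*\mu$ are models. So (1) gives \eqref{eq:mono} for bounded $f$, and by continuity for all $f$. The converse follows from Lemma \ref{lem:root}(c). For \eqref{eq:pull} take $f=h\circ\kappa$.
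\end{proof}

\section{The uniqueness of the Fisher metric}\label{sec:uni}

In this section we prove Theorem \ref{thm:main}. Part (a) of the following lemma is Chentsov's symmetry argument.

\begin{lemma}\label{lem:schur}
\begin{enumerate}
\item[(a)] A permutation invariant quadratic form on $\{f\in\R^n:\sum f_i=0\}$ is a multiple of $\sum f_i^2$.
\item[(b)] Let $Q$ be a continuous quadratic form on $L^2_0(\lambda)$. Suppose that for each $k$ it is invariant under the piecewise translations that permute the dyadic intervals of length $2^{-k}$. Then $Q$ is a multiple of $\|\cdot\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Extend the form to $\R^n$ by orthogonal projection. Its matrix has equal diagonal entries and equal off-diagonal entries. So the form is a linear combination of $\sum f_i^2$ and $(\sum f_i)^2$.

(b) By (a), $Q=c_k\|\cdot\|^2$ on the dyadic step functions of level $k\ge1$ and mean zero. These spaces are non-zero and nested, so $c_k$ does not depend on $k$. Their union is dense.
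\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Theorem \ref{thm:loc} we may work with the forms $\tF_\mu$. Let $\nu$ be a probability measure on a space of the class, and let $\sigma$ be a permutation of dyadic intervals. Apply \eqref{eq:pull} to $\sigma\times\mathrm{id}$ and to its inverse. This shows that Lemma \ref{lem:schur}(b) applies to $h\mapsto\tF_{\lambda\otimes\nu}(h\otimes1)$. Hence
\begin{equation}\label{eq:cnu}
\tF_{\lambda\otimes\nu}(h\otimes1)=c(\nu)\|h\|^2,\qquad h\in L^2_0(\lambda),
\end{equation}
with $0\le c(\nu)\le C$. In the same way $\tF_\lambda=c\|\cdot\|^2$ for some $c\in[0,C]$.

By continuity, an inequality between $\tF_\mu$ and a multiple of $\|\cdot\|^2$ need only be checked on simple functions. For a simple $f\in L^2_0(\mu)$ we use the following notation. After a change on a null set, the level sets $A_1,\dots,A_k$ of $f$ have positive measure. Divide $[0,1]$ into intervals $J_i$ of length $\mu(A_i)$, and let $f^*\in L^2_0(\lambda)$ take on $J_i$ the value of $f$ on $A_i$. Then $\|f^*\|=\|f\|$.

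(a) Let $\mu$ be atomless and standard. By the isomorphism theorem for measures \cite[Theorem 17.41]{Kechris}, there are measure preserving statistics between $(\Om,\mu)$ and $([0,1],\lambda)$, in both directions, that are mutually inverse almost everywhere. Applying \eqref{eq:pull} to both gives $\tF_\mu=c\|\cdot\|^2$.

If $\mu$ is standard, then $\mu\otimes\lambda$ is atomless and standard. Hence $\tF_\mu(f)\le\tF_{\mu\otimes\lambda}(f\otimes1)=c\|f\|^2$.

Let $\mu$ be atomless and $f$ simple. Every atomless probability space carries a uniformly distributed random variable. Using one on each $A_i$, we get $\kappa:\Om\to[0,1]$ with $\kappa_*\mu=\lambda$ and $\kappa(A_i)\subset J_i$. Then $f=f^*\circ\kappa$, and \eqref{eq:pull} gives $\tF_\mu(f)\ge c\|f\|^2$.

(b) Let $\mu$ be arbitrary and $f$ simple. Put $\nu_f=\bigotimes_{i=1}^k\mu(\,\cdot\mid A_i)$ on $\Om^k$. Define $\kappa:[0,1]\times\Om^k\to\Om$ by
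\[
\kappa(s,\om_1,\dots,\om_k)=\om_i\qquad\text{for }s\in J_i.
\]
Then $\kappa_*(\lambda\otimes\nu_f)=\mu$ and $f\circ\kappa=f^*\otimes1$ almost everywhere. By \eqref{eq:pull} and \eqref{eq:cnu}, $\tF_\mu(f)\le c(\nu_f)\|f\|^2$. Since $C$ is the least constant in Theorem \ref{thm:loc}, it follows that $\sup_\nu c(\nu)=C$.

Choose $\nu_j$ with $c(\nu_j)\to C$, and let $\nu=\bigotimes_j\nu_j$ on the product space $Z$. The projections give $c(\nu)\ge c(\nu_j)$, so $c(\nu)=C$. Put $Y=[0,1]\times Z$ and $\rho=\lambda\otimes\nu$.

Again let $\mu$ be arbitrary and $f$ simple. Let $\alpha_i$ be the increasing affine map of $[0,1]$ onto the closure of $J_i$. The statistic
\[
\Om\times Y\to Y,\qquad(\om,s,z)\mapsto(\alpha_i(s),z)\quad\text{for }\om\in A_i,
\]
sends $\mu\otimes\rho$ to $\lambda\otimes\nu$ and pulls $f^*\otimes1$ back to $f\otimes1$ almost everywhere. Hence $\tF_{\mu\otimes\rho}(f\otimes1)\ge C\|f\|^2$. Equality holds by the definition of $C$, and it extends to all $f\in L^2_0(\mu)$. The scores of $p\otimes\rho$ are the functions $f\otimes1$ with $f$ a score of $p$, so $F_{p\otimes\rho}=Cg^F_p$. The assertion on standard Borel spaces follows from (a).

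(c) Necessity is clear. Suppose that $F_\beta=F_{\beta\otimes\rho}$, that is, $F_\beta=Cg^F_\beta$. For any $\mu$ the form $D=C\|\cdot\|^2-\tF_\mu$ is continuous and non-negative, so its zero set is a closed linear subspace of $L^2_0(\mu)$. Let $0<\mu(A)<1$, and apply \eqref{eq:pull} to the two-valued statistic defined by $A$. This gives $D(1_A-\mu(A))=0$. These functions span a dense subspace, so $D=0$.

(d) A multiple of $g^F$ satisfies \eqref{eq:usc}, because $\varphi^2$ is bounded and continuous. Conversely, assume \eqref{eq:usc}. Fix $y\in Y$ and put $\mathbf y=(y,y,\dots)\in Y^\N$. Let $\rho_k$ be the product measure on $Y^\N$ whose $k$-th factor is $\rho$ and whose other factors are $\delta_y$. Every neighborhood of $\mathbf y$ has full $\rho_k$-measure for large $k$. Therefore, on $\Om_2\times Y^\N$,
\[
\mu_k=\beta(t)\otimes\rho_k\longrightarrow\mu=\beta(t)\otimes\delta_{\mathbf y}\qquad\text{weakly}.
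\]
Let $f\in L^2_0(\beta(t))$ and $\varphi=f\otimes1$. A projection maps $\mu_k$ to $\beta(t)\otimes\rho$, so $\tF_{\mu_k}(\varphi)\ge C\|f\|^2$ by (b). The map $i\mapsto(i,\mathbf y)$ sends $\beta(t)$ to $\mu$, so $\tF_\mu(\varphi)\le\tF_{\beta(t)}(f)$. Now \eqref{eq:usc} yields $\tF_{\beta(t)}(f)\ge C\|f\|^2$. Thus $F_\beta=Cg^F_\beta$, and (c) applies.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} also identifies the limit in the procedure suggested by Amari--Nagaoka and Morozova--Chentsov, see \cite[Remark 6.3]{Le}. Let $F$ be a local form on finite sample spaces that satisfies (1) and $0\le F\le Rg^F$, with $R<\infty$ least possible. On an arbitrary measurable space put
\[
\hat F_\mu(f)=\sup_\kappa\tF_{\kappa_*\mu}(\kappa_*f),
\]
where $\kappa$ runs over the finite-valued statistics. This is the limit of an increasing net of quadratic forms, indexed by finite partitions. It is at most $R\|f\|^2$, satisfies \eqref{eq:mono} and extends $F$. Measures on finite sets are standard, so its constants satisfy $R\le c\le C\le R$. Hence $\hat F=Rg^F$ at every atomless measure, even when $F$ is not a multiple of $g^F$.
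\end{remark}

\section{Monotone metrics different from the Fisher metric}\label{sec:ex}

In this section all sample spaces are separable and metrizable. In particular, atoms are point masses.

\begin{proof}[Proof of Theorem \ref{thm:ex}]
(a) For a finite measure $\mu$ put
\[
a(\mu)=(\mu\otimes\mu)\{(\om,\om'):\om\ne\om'\},\qquad
b(\mu)=\inf_{K\text{ compact}}\mu(\Om\setminus K).
\]
Then $F'$ and $F''$ are the local forms given by $(1+a(\mu))\|f\|^2$ and $(1+b(\mu))\|f\|^2$. On probability measures $a$ and $b$ are Lipschitz in total variation, so both forms are continuous.

To verify \eqref{eq:mono} it suffices to show that $a$ and $b$ do not increase under a statistic $\kappa:\Om\to\Om'$. For $a$ this holds because $\kappa(\om)\ne\kappa(\om')$ implies $\om\ne\om'$. For $b$, let $K\subset\Om$ be compact and $\eps>0$. By Lusin's theorem $\kappa$ is continuous on a compact set $K'\subset K$ with $\mu(K\setminus K')<\eps$. The set $\kappa(K')$ is compact, and
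\[
\kappa_*\mu(\Om'\setminus\kappa(K'))\le\mu(\Om\setminus K)+\eps.
\]
Thus $b(\kappa_*\mu)\le b(\mu)$.

For every probability measure $\nu$ the projection onto $\Om_2$ is sufficient for $\beta\otimes\nu$. We have
\[
F'_{\beta\otimes\lambda}=2g^F_\beta,\qquad F'_\beta=(1+2t(1-t))\,g^F_\beta,
\]
so $F'$ violates (2). Next let $\nu$ be the trace of outer Lebesgue measure on a Bernstein subset of $[0,1]$. This is an atomless Borel probability measure on a space whose compact subsets are countable, so $b(\nu)=1$. Then $b(\beta(t)\otimes\nu)=1$ by the monotonicity of $b$. Hence $F''_{\beta\otimes\nu}=2g^F_\beta$, whereas $F''_\beta=g^F_\beta$.

(b) The constant $c$ is $2$ for $F'$ and $1$ for $F''$. If $\mu$ has an atom, then $a(\mu)<1$. If $\mu$ is not Radon, then $b(\mu)>0$. Finally, $L^2_0(\mu)\ne0$ unless $\mu$ is a Dirac measure.

(c) Necessity follows from Theorem \ref{thm:loc} and from \eqref{eq:pull} applied to permutations and their inverses. For sufficiency let $N(\mu)$ be the least size of a finite set that carries $\mu$, with $N(\mu)=\infty$ if there is none. Define
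\[
\tF_\mu=\begin{cases}0&\text{if }N(\mu)<n,\\ G&\text{if }N(\mu)=n,\\ R\|\cdot\|^2&\text{if }N(\mu)>n.\end{cases}
\]
In the middle case we number the atoms and regard $f\mu$ as a tangent vector to the simplex. By permutation invariance the numbering does not matter.

A statistic does not increase $N$. If $N(\kappa_*\mu)=N(\mu)=n$, then $\kappa$ is a bijection of the atoms, and \eqref{eq:mono} is an equality. In all other cases \eqref{eq:mono} follows from $0\le G\le Rg^F$ and $\|\kappa_*f\|\le\|f\|$.

The measures of a model are mutually equivalent. So on each model $F$ is either $0$, or $Rg^F$, or the pullback of $G$ by a $C^1$ map. Hence $F$ is continuous.
\end{proof}

\begin{remark}\label{rem:lsc}
The map $\mu\mapsto\mu\otimes\mu$ is weakly continuous, and the complement of the diagonal is open. So $a$ is weakly lower semicontinuous. The Fisher form is strongly continuous \cite[Proposition 4.6]{Le}, and therefore the quadratic form $(1+a(\mu))\|f\|^2$ is lower semicontinuous in the mixed topology. Thus upper semicontinuity cannot be replaced by lower semicontinuity in Theorem \ref{thm:main}(d). If $\Om$ is discrete, the diagonal is open as well as closed, and $F'$ is strongly continuous on $\Om$.
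\end{remark}

\section{The uniqueness on a single sample space}\label{sec:one}

\subsection{Separable metrizable spaces}
Near a non-isolated point, strong continuity allows us to split an atom. After this step the proof follows Chentsov's argument and L\^e's passage to the limit.

\begin{proof}[Proof of Theorem \ref{thm:one}]
If $\Om$ is discrete, then $F'$ is strongly continuous by Remark \ref{rem:lsc}. It is not a constant multiple of $g^F$, even on two-point measures.

Suppose that $\Om$ has a non-isolated point $z$. Then $\Om$ is infinite. For distinct points $\om_1,\dots,\om_n$ and $r\in\Pp_+(\Om_n)$, let $G_r$ be the form $\tF$ at $\sum r_i\delta_{\om_i}$, regarded as a form on $L^2_0(r)$. Any such tuple of points is sent to any other by a Borel self-map. By \eqref{eq:pull}, $G_r$ does not depend on the tuple. In particular it is equivariant under permutations. It is continuous in $r$ by strong continuity.

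Let $f\in L^2_0(r)$ and $r_1=r'+r''$ with $r',r''>0$. Take $\om_1=z$ and a sequence $z_k\to z$ with $z_k\ne z$. Choose $\varphi\in C_b(\Om)$ that is constant near $z$ and satisfies $\varphi(\om_i)=f_i$. Strong continuity along the measures $r'\delta_z+r''\delta_{z_k}+\sum_{i\ge2}r_i\delta_{\om_i}$ gives
\begin{equation}\label{eq:split}
G_{(r',r'',r_2,\dots,r_n)}(f_1,f_1,f_2,\dots,f_n)=G_r(f).
\end{equation}
By Lemma \ref{lem:schur}(a), $G=c_n\|\cdot\|^2$ at the uniform measure on $n\ge2$ points. By \eqref{eq:split}, $c_n=c_{nm}=c_m=:c$. Every rational $r$ can be split into a uniform measure. So $G_r=c\|\cdot\|^2$ for rational $r$, and by continuity for all $r$.

Every probability measure $\mu$ on $\Om$ is the weak limit of a sequence of finitely supported probability measures $\mu_k$. For $\varphi\in C_b(\Om)\cap L^2_0(\mu)$, strong continuity gives
\[
\tF_\mu(\varphi)=\lim_k\tF_{\mu_k}\Big(\varphi-\int\varphi\,d\mu_k\Big)=c\|\varphi\|^2_{L^2(\mu)}.
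\]
Such functions $\varphi$ are dense in $L^2_0(\mu)$.
\end{proof}

\subsection{Smooth manifolds}\label{subs:smooth}
For an open set $U$ let $\Dd(U)$ be the space of functions in $C_c^\infty(U)$ with integral zero. We use three elementary facts.
\begin{enumerate}
\item[(A)] If $W\subset\R^d$ is an open box, then every $g\in\Dd(W)$ equals $\sum\p_jh_j$ for some $h_j\in C_c^\infty(W)$. This is the Poincar\'e lemma with compact supports.
\item[(B)] If a connected set $U$ is a union of open sets $U_i$, then $\Dd(U)=\sum\Dd(U_i)$. To see this, use a partition of unity and transfer the integrals of the pieces along chains of overlapping sets.
\item[(C)] Let $d\ge2$, and let $A_t$ be the flow of a divergence-free affine vector field $X$ on $\R^d$. Let $K$ be compact, with $A_t(K)\subset W$ for $0\le t\le1$. Then some volume preserving diffeomorphism with compact support in $W$ equals $A_1$ on $K$. To construct it, write $\iota_Xdx=d\eta$, cut $\eta$ off outside a neighborhood of $\bigcup_tA_t(K)$, and take the flow of the resulting field.
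\end{enumerate}
For $g\in\Dd(W)$ put $m(g)=\int xg(x)\,dx\in\R^d$. The map $m$ is onto, however small $W$ is. Also $m(g\circ L^{-1})=Lm(g)$ for $L\in SL_d(\R)$.

The first step below is the analogue of a step in \cite{BBM}. There the invariance is differentiated and the Schwartz kernel theorem is used afterwards. Both need continuity, and we use Lemma \ref{lem:meisters} instead.

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Applying the hypothesis to $\kappa$ and $\kappa^{-1}$, we see that the symmetric bilinear form $B$ of $Q$ is invariant. By a \emph{box} we mean an open box that is relatively compact in a chart in which $\mu=dx$.

\emph{Step 1. If $f\in\Dd(\Om)$ is constant on a box $W$, then $B(f,g)=0$ for $g\in\Dd(W)$.}

We may assume that $W$ is centered at $0$. Diffeomorphisms supported in $W$ fix $f$, so the volume preserving ones preserve $B(f,\cdot)$. By (C) and Lemma \ref{lem:meisters}(b), $B(f,g)=\zeta(m(g))$ for a linear form $\zeta$ on $\R^d$. Now apply (C) to $L=e^X$, with $X$ a traceless matrix and $g$ supported close to $0$. We get $\zeta\circ L=\zeta$ for all these $L$. Hence $\zeta=0$.

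\emph{Step 2. If $f\in\Dd(\Om)$ is affine on a box $W$, there is $\gamma\in\R$ with $B(f,g)=\gamma\int fg\,d\mu$ for $g\in\Dd(W)$.}

Center $W$ at $0$. For each linear function $\xi$ on $\R^d$ choose $u_\xi\in\Dd(\Om)$, linearly in $\xi$, with $u_\xi=\xi$ on $W$. Let $A_1$, $K$ and the diffeomorphism $\kappa$ be as in (C), with $K$ a closed box, and let $L$ be the linear part of $A_1$. The function $u_\xi\circ\kappa-u_{\xi\circ L}$ is constant on $K$. By Step 1, for $g\in\Dd(\operatorname{int}K)$,
\begin{equation}\label{eq:equiv}
B(u_\xi,g\circ A_1^{-1})=B(u_\xi\circ\kappa,g)=B(u_{\xi\circ L},g).
\end{equation}
If $g$ and a translate of $g$ both have compact support in $W$, such a box $K$ exists for that translation. So $B(u_\xi,\cdot)$ is translation invariant on $\Dd(W)$. By Lemma \ref{lem:meisters}(b), $B(u_\xi,g)=\xi(Tm(g))$ for a matrix $T$. By \eqref{eq:equiv}, $T$ commutes with $e^X$ for every traceless $X$, so $T=\gamma\,\mathrm{Id}$. This proves the claim for $u_\xi$. Since $f$ differs from some $u_\xi$ by a constant on $W$, Step 1 gives it for $f$.

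\emph{Step 3.} Fix $z\in\Om$, and let $f\in\Dd(\Om)$ satisfy $df(z)\ne0$. Complete $x_1=f-f(z)$ to coordinates centered at $z$, and write $\mu=\theta\,dx$. Replacing $x_2$ by $\int_0^{x_2}\theta\,dx_2$, we get a chart with the same first coordinate and $\mu=dx$. By Step 2 there is a number $\gamma_z(f)$ such that
\begin{equation}\label{eq:germ}
B(f,g)=\gamma_z(f)\int fg\,d\mu\qquad\text{for all $g\in\Dd(\Om)$ supported near $z$.}
\end{equation}
This number is unique, because $f$ is not constant near $z$.

Suppose that $df_1(z)$ and $df_2(z)$ are linearly independent. By \eqref{eq:germ} and linearity, the function
\[
\gamma_z(f_1+f_2)\,(f_1+f_2)-\gamma_z(f_1)f_1-\gamma_z(f_2)f_2
\]
is constant near $z$. Taking its differential gives $\gamma_z(f_1)=\gamma_z(f_2)$. If the two differentials are non-zero and proportional, compare both functions with a third one. So $\gamma_z(f)=\gamma_z$ does not depend on $f$.

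A function $f$ and a neighborhood that work at $z$ also work at nearby points. Hence $\gamma_z$ is locally constant in $z$, and so equals a constant $c$. Every $f\in\Dd(\Om)$ is a difference of two functions in $\Dd(\Om)$ with non-zero differential at $z$. Thus, for each $f$, every point has a neighborhood $U$ such that $B(f,g)=c\int fg\,d\mu$ for $g\in\Dd(U)$. By (B) this holds for all $g\in\Dd(\Om)$.
\end{proof}

The theorem fails for $d=1$: on the circle parametrized by $\mu$, the form $\int(f')^2d\mu$ is invariant, cf.\ \cite{BBM}.

\section{Appendix: The Meisters theorem}

Meisters \cite{Meisters} proved that every translation invariant linear form on $C_c^\infty(\R^d)$, continuous or not, is a multiple of the integral. We need a local version, and we prove it by his method of two translations with a Diophantine ratio; compare \cite[Lemma 2.6]{BS}.

Let $W\subset\R^d$ be an open box. Call a linear form on $C_c^\infty(W)$ or on $\Dd(W)$ \emph{translation invariant} if it takes the same value on a function and on its translate whenever both have compact support in $W$.

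\begin{lemma}\label{lem:meisters}
\begin{enumerate}
\item[(a)] A translation invariant linear form $\ell$ on $C_c^\infty(W)$ is a multiple of the integral.
\item[(b)] A translation invariant linear form $\ell$ on $\Dd(W)$ equals $\zeta\circ m$ for a linear form $\zeta$ on $\R^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We must show that $\ell$ vanishes on $\Dd(W)$. By facts (A) and (B) of Section \ref{subs:smooth}, it suffices to treat $g=\p_jh$, where $h$ is supported in a cube whose fourfold dilate lies in $W$. After translating, rescaling and renumbering, $j=1$, $h\in C_c^\infty((-1,1)^d)$ and $(-4,4)^d\subset W$.

Write $\Delta_su=u(\cdot+se_1)-u$ and $Pu=\sum_{k\in\Z}u(\cdot+ke_1)$. The function $Pg$ is $1$-periodic in $x_1$, with mean zero over each period. We have $|e^{2\pi ik\sqrt2}-1|\ge1/|k|$ for integers $k\ne0$. Dividing the Fourier coefficients of $Pg$ by $e^{2\pi ik\sqrt2}-1$, we obtain a smooth function $v$, $1$-periodic in $x_1$, with $\Delta_{\sqrt2}v=Pg$. It has compact support in $(-1,1)^{d-1}$ in the other variables.

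Choose $\tau\in C_c^\infty(-1,1)$ with $\sum_k\tau(\cdot+k)=1$. Put $h_2=\tau(x_1)v$ and $r=g-\Delta_{\sqrt2}h_2$. Then $Ph_2=v$, so $Pr=0$. The support of $r$ is a compact subset of $(-3,1)\times(-1,1)^{d-1}$. Since $Pr=0$, the same is true of $h_1=-\sum_{k\ge0}r(\cdot+ke_1)$, and $\Delta_1h_1=r$. Thus
\[
g=\Delta_1h_1+\Delta_{\sqrt2}h_2,
\]
and the four functions occurring on the right have compact support in $W$. Hence $\ell(g)=0$.

(b) By (a), $\ell(\p_jh)=-\zeta_j\int h\,dx$ for some constants $\zeta_j$. If $g=\sum\p_jh_j$, then $m_j(g)=-\int h_j\,dx$. So $\ell(g)=\sum\zeta_jm_j(g)$.
\end{proof}

\end{document}
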